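# A Short Proof of Optimal Complexity for a Wavelet-Based Inexact Gradient Method in Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kunoth's inexact gradient method solves an elliptic boundary control problem in wavelet coordinates by alternating approximate solves of two saddle point systems. Her main theorem says that, with nested iteration, it reaches discretization error accuracy on level $J$ in $\mathcal O(N_J)$ operations, where $N_J$ is the number of unknowns. We give a short, self-contained proof. The hypotheses are uniform stability, matrix–vector products of linear cost, geometrically growing levels, admissible step sizes, and error bounds that are comparable on consecutive levels and apply to the control, the state and the adjoint state.

After a shift and a rescaling, all levels obey the same estimates, and the proof reduces to showing that the rescaled iterates are bounded and that the rescaled control errors tend to zero. The inner tolerances may follow any fixed positive null sequence, and no convergence rate of the inner solver is needed. For symmetric positive definite stiffness matrices, one energy identity counts the steps of the suitably scaled incomplete Uzawa method. Otherwise a Richardson iteration for the normal equations can be used.

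**Key words:** Optimal control, saddle point problem, wavelets, inexact gradient method, Uzawa algorithm, nested iteration, optimal complexity.

**AMS subject classification:** 65K10, 65F10, 65N22.

## 1 Introduction

Our model problem is to choose a boundary control $u$ that minimizes

$$\mathcal J(y,u)=\tfrac\omega2\|\mathcal Ty-y_\square\|_Z^2+\tfrac12\|u\|_{H^{1/2}(\Gamma)}^2 ,\qquad \omega>0, \tag{1.1}$$

where the state $y$ solves

$$-\nabla\cdot(\mathbf a\nabla y)+\mathbf b\cdot\nabla y+a_0y=f\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma, \tag{1.2}$$

with natural boundary conditions on $\partial\Omega\setminus\Gamma$. The observation operator $\mathcal T$ is the identity or a trace map, $Z$ is the corresponding $H^1$ or $H^{1/2}$ space, and $y_\square$ is a given target.

### 1.1 The Saddle Point Formulation

Following [K], embed $\Omega$ in a cube $\square$ and impose the Dirichlet condition by a multiplier. Let $a(\cdot,\cdot)$ be the bilinear form of (1.2), extended to $\square$. The constraint then asks for $(y,p)\in H^1(\square)\times(H^{1/2}(\Gamma))'$ such that

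$$a(y,v)+\langle v|_\Gamma,p\rangle=\langle f,v\rangle,\qquad \langle y|_\Gamma,q\rangle=\langle u,q\rangle \tag{1.3}$$

for all $(v,q)$ in the same space. In scaled wavelet bases, (1.3) becomes a well-posed system in $\ell_2$. The norms in (1.1) are replaced by the equivalent $\ell_2$ norms of the coefficients. As in [K], all results concern this $\ell_2$ problem.

### 1.2 Optimal Complexity

Algorithm OutIt of [K] solves the state equation approximately, does the same for the adjoint equation, and then takes a gradient step. Theorem 4.6 of [K] states that its nested version needs $\mathcal O(N_J)$ operations. We prove this as Theorem 4.5 below, for the same algorithm and for ranges of step sizes and tolerances that contain the original ones.

The original argument is quantitative. It computes two variations of the cost and quotes a convergence theorem for gradient methods. It then sums the propagated errors for specially designed tolerances, first on one level and again across levels. Finally it imports the contraction rate of the incomplete Uzawa method from [BPV]. Two observations make these ingredients unnecessary.

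- **All levels look alike.** Subtract the discrete solution from the iterates and divide by the discretization error bound. The data and the level disappear from the estimates, and a single scalar null sequence dominates the control errors on every level.
- **Inner steps can be counted without a rate.** The rescaled iterates are bounded, so each inner solve has to gain only a bounded factor. For this it is enough that the squared residuals have a bounded sum, which an energy identity gives directly.

The proof consists of Proposition 3.1, Lemmas 4.1 and 4.3, and three short steps in Section 4.2. Beyond elementary linear algebra, it quotes no result. We do not try to obtain sharp constants.

One hypothesis is made explicit here. In [K] the error bound is defined for the control, but the warm start of the inner iterations also requires it for the state and the adjoint state. This is assumption (A4). Section 4.3 shows that the operation count can fail without it, so it is needed in any proof within this framework.

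The algorithm, the theorem and the plan of combining a perturbed gradient step with nested iteration are due to Kunoth [K]. Nested iteration itself is classical [H]. The closest later works are an inexact conjugate gradient variant [BK], the treatment of Dirichlet control in [P], and the adaptive method of [DK]. A state-based nested iteration is studied in [LLSY]. Rates for inexact Uzawa methods are derived in [BPV, CW]. The energy identity we use instead adapts the classical convergence argument for the Uzawa and Arrow–Hurwicz methods, see [T, Chapter I, §5]. Summability also replaces contraction in the analysis of adaptive finite elements [BFMPS], and iteration on the normal equations in wavelet coordinates is used in [CDD]. Our contribution is to reduce the complexity theorem to these elementary tools.

Section 2 fixes the setting and Section 3 derives the optimality system. Section 4 contains the analysis of the algorithm and the example.

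## 2 The General Setting

We consider nested finite sets of wavelet indices for the levels $j\ge j_0$, and let $j=\infty$ denote the full index set. Vectors are extended to finer levels by zeros, and $\|\cdot\|$ is the $\ell_2$ norm or the associated operator norm. The relations $\lesssim$ and $\sim$ hold up to constants independent of all levels and iteration indices.

On level $j$, let $A_j$, $B_j$ and $T_j$ represent the form $a$, the trace on $\Gamma$ and the observation operator, and put

$$L_j=\begin{pmatrix}A_j&B_j^T\\ B_j&0\end{pmatrix}.$$

The standing assumptions of [K, Section 4] supply the following two properties.

**(A1) Stability.** For $j_0\le j\le\infty$, the operator $L_j$ is invertible and

$$\|L_j^{-1}\|\le c_L^{-1},\qquad \|L_j\|\le C_L,\qquad \|T_j\|\le C_T .$$

**(A2) Cost.** The numbers $N_j$ of unknowns satisfy $N_{j+1}\ge\lambda N_j$ for some $\lambda>1$. The data on level $j$, and products with $A_j,B_j,T_j$ and their transposes, are available in $\mathcal O(N_j)$ operations.

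**Remark 2.1** In [K] stability is expressed by the discrete inf–sup conditions. In wavelet coordinates these read $\|B_j^Tq\|\gtrsim\|q\|$ for all $q$, and $\|\Pi A_jv\|\gtrsim\|v\|$ for $v\in\ker B_j$, where $\Pi$ is the orthogonal projector onto $\ker B_j$. For uniformly bounded $A_j,B_j$, they give the bound on $L_j^{-1}$ by the usual argument [BF]. Indeed, if $L_j(y,p)=(f,g)$ and $y^\perp=y-\Pi y$, then successively

$$\|y^\perp\|\lesssim\|g\|,\qquad \|\Pi y\|\lesssim\|\Pi(f-A_jy^\perp)\|,\qquad \|p\|\lesssim\|f-A_jy\| .$$

## 3 The Control Problem in $\ell_2$

We omit the level index on matrices and data when it is fixed. Write $W=(y,p)$ for the state and $X=(z,\mu)$ for the adjoint state, and set

$$Ru=(0,u),\qquad SW=Ty,\qquad G=(f,0).$$

The problem is to minimize

$$\tfrac\omega2\|SW-y_\square\|^2+\tfrac12\|u\|^2\qquad\text{subject to}\qquad LW=G+Ru. \tag{3.1}$$

Its optimality system is

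$$LW=G+Ru,\qquad L^TX=-\omega S^T(SW-y_\square),\qquad u=R^TX. \tag{3.2}$$

Define

$$K=SL^{-1}R,\qquad Q=I+\omega K^TK,\qquad C_*=1+\omega C_T^2/c_L^2 .$$

**Proposition 3.1** *Under (A1), one has $I\le Q\le C_*I$. The system (3.2) has exactly one solution, and its components $(W,u)$ solve (3.1).*

**Proof:** The bounds follow from $\|K\|\le C_T/c_L$. With $b=y_\square-SL^{-1}G$, the constraint gives $SW-y_\square=Ku-b$. Hence (3.1) is a least squares problem with the uniquely solvable normal equation $Qu=\omega K^Tb$. The first two equations of (3.2) give $R^TX=-\omega K^T(Ku-b)$, so the third is this normal equation. ∎

Denote the solution by $(W_j,X_j,u_j)$ for $j_0\le j\le\infty$. Accuracy is measured against numbers $\tau_j>0$ with the following properties.

**(A3) Discretization error.** One has $\|u_j-u_\infty\|\le\tau_j$ and, for some $\delta\in(0,1)$, $\delta\tau_j\le\tau_{j+1}\le\tau_j$.

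**(A4) State and adjoint state.** One has $\|W_j-W_\infty\|+\|X_j-X_\infty\|\lesssim\tau_j$.

Conditions (4.34) and (4.42) of [K] imply (A3). Both assumptions hold when $\tau_j$ is an a priori bound of the usual form $C2^{-sj}$, $s>0$, for the Galerkin error of the coupled system.

## 4 Iterative Solution of the Coupled System

### 4.1 The Inexact Gradient Method

Let InnIt be a convergent iterative solver for systems with matrix $L$ or $L^T$. The method of [K] on level $j$ is as follows.

**Algorithm OutIt.** Given $W^{(0)},X^{(0)},u^{(0)}$, repeat for $i=0,1,\dots$

1. Starting from $W^{(i)}$, run InnIt until its iterate $W^{(i+1)}$ satisfies
$$\|LW^{(i+1)}-G-Ru^{(i)}\|<\varepsilon_y(i,j).$$
2. Starting from $X^{(i)}$, run InnIt until its iterate $X^{(i+1)}$ satisfies
$$\|L^TX^{(i+1)}+\omega S^T(SW^{(i+1)}-y_\square)\|<\varepsilon_\mu(i,j).$$
3. Put $u^{(i+1)}=u^{(i)}-\rho_i\,(u^{(i)}-R^TX^{(i+1)})$.

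We require

$$0<\rho_*\le\rho_i\le\rho^*<2/C_*,\qquad \varepsilon_y(i,j)\sim\varepsilon_\mu(i,j)\sim a_i\tau_j, \tag{4.1}$$

where $(a_i)$ is any fixed sequence of positive numbers tending to zero.

The choices of [K] are included. There $\rho^*<2/C_*^2\le2/C_*$, and the tolerances [K, (4.44)] on level $j$ are

$$\varepsilon_\mu(i,j)=\frac{1}{2C_L\rho_i}\,\frac{\theta^i}{(i+1)^2}\,\tau_{j-1},\qquad \varepsilon_y(i,j)=c_L\,\varepsilon_\mu(i,j),$$

with $0<\theta<1$. By (A3), they satisfy (4.1) with $a_i=\theta^i/(i+1)^2$.

The analysis uses only the rescaled errors

$$v_i=\frac{u^{(i)}-u_j}{\tau_j},\qquad w_i=\frac{W^{(i)}-W_j}{\tau_j},\qquad x_i=\frac{X^{(i)}-X_j}{\tau_j}.$$

**Lemma 4.1** *Under (A1) and (4.1), there are constants $\vartheta\in[0,1)$ and $C$, independent of $i$, $j$ and the starting values, such that*

$$\|v_{i+1}\|\le\vartheta\|v_i\|+Ca_i,\qquad \|w_{i+1}\|+\|x_{i+1}\|\le C(\|v_i\|+a_i). \tag{4.2}$$

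**Proof:** Subtracting (3.2) from the three steps and dividing by $\tau_j$ gives

$$Lw_{i+1}=Rv_i+r_i,\qquad L^Tx_{i+1}=-\omega S^TSw_{i+1}+s_i,\qquad v_{i+1}=v_i-\rho_i(v_i-R^Tx_{i+1}),$$

with $\|r_i\|+\|s_i\|\lesssim a_i$. The first two equations and (A1) yield the second estimate. Inserting them into the third equation gives

$$v_{i+1}=(I-\rho_iQ)v_i+\rho_i\big(R^TL^{-T}s_i-\omega K^TSL^{-1}r_i\big).$$

Since $I\le Q\le C_*I$, we have $\|I-\rho_iQ\|\le\vartheta:=\max\{1-\rho_*,\ \rho^*C_*-1\}<1$. ∎

For any $h_0\ge\|v_0\|$, define $h_{i+1}=\vartheta h_i+Ca_i$. This sequence is bounded by $\max\{h_0,\ C\sup_ia_i/(1-\vartheta)\}$, and $\limsup h_i\le\vartheta\limsup h_i$. Together with (4.2), this shows

$$\|v_i\|\le h_i\longrightarrow0 . \tag{4.3}$$

The majorant $(h_i)$ depends on the level only through the choice of $h_0$. On a fixed level, where $\tau_j$ may be any positive number, (4.2) and (4.3) already give the convergence result [K, Theorem 4.4].

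**Theorem 4.2** *Under (A1) and (4.1), Algorithm OutIt on level $j$ converges to $(W_j,X_j,u_j)$ from every starting value.*

### 4.2 Computational Work

All we need from the inner solver is that a bounded gain has bounded cost per unknown.

**(A5) Inner solver.** There is a function $\nu$, independent of the level and the right hand side, with the following property for all $t,\varepsilon>0$. If the initial residual norm is at most $t\varepsilon$, then InnIt reaches a residual norm below $\varepsilon$ within $\nu(t)N_j$ operations.

The solver proposed in [K] is the incomplete Uzawa method for symmetric positive definite $A$, in which case $L^T=L$. For the system $L(y,p)=(f,g)$, one step reads

$$y^+=y+A_0^{-1}(f-Ay-B^Tp),\qquad p^+=p+H(By^+-g). \tag{4.4}$$

Here $H$ combines the step size with the preconditioner of the second equation. We take $A_0$ and $H$ symmetric, with spectra in a fixed compact subset of $(0,\infty)$, and assume that $A_0^{-1}$ and $H$ can be applied in $\mathcal O(N_j)$ operations. They are to be scaled so that

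$$A\le A_0,\qquad B^THB\le\kappa A\quad\text{for a fixed }\kappa\in(0,2). \tag{4.5}$$

For $H=\gamma I$, the second condition is the familiar restriction $\gamma\|BA^{-1}B^T\|\le\kappa<2$. Multiples of the identity suffice: if $A_j\ge\alpha I$ on all levels for some $\alpha>0$, take $A_0=C_LI$ and $H=\alpha C_L^{-2}I$.

**Lemma 4.3** *Under (A1), (A2) and these conditions on $A$, $A_0$ and $H$, the iteration (4.4) satisfies (A5) with $\nu(t)\lesssim1+t^2$.*

**Proof:** After subtracting the exact solution, we may assume $f=0$ and $g=0$. Put $M=A_0-A\ge0$ and $d=y^+-y$, and write $|v|_M^2=\langle Mv,v\rangle$, and likewise for other matrices. The first equation of (4.4) becomes

$$Md+Ay^++B^Tp=0. \tag{4.6}$$

Taking the inner product of (4.6) with $2y^+$, and squaring the second equation of (4.4), we get

$$\begin{aligned}
|y^+|_M^2&=|y|_M^2-|d|_M^2-2|y^+|_A^2-2\langle p,By^+\rangle,\\
|p^+|_{H^{-1}}^2&=|p|_{H^{-1}}^2+|By^+|_H^2+2\langle p,By^+\rangle .
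\end{aligned}$$

The mixed terms cancel on adding. By (4.5), the energy $E=|y|_M^2+|p|_{H^{-1}}^2\ge0$ therefore satisfies

$$E-E^+=|d|_M^2+2|y^+|_A^2-|By^+|_H^2\ \gtrsim\ |d|_M^2+\|By^+\|^2 .$$

By (4.6), the new residual is $L(y^+,p^+)=(B^THBy^+-Md,\ By^+)$. Its squared norm is thus $\lesssim E-E^+$. If $\eta_k$ denotes the residual norm after $k$ steps, telescoping and (A1) give

$$\sum_{k\ge1}\eta_k^2\ \lesssim\ E_0\ \lesssim\ \eta_0^2 .$$

Hence, if $\eta_0\le t\varepsilon$, the number of indices $k\ge1$ with $\eta_k\ge\varepsilon$ is $\lesssim t^2$. Each step, including the residual test, costs $\mathcal O(N_j)$ operations. ∎

**Remark 4.4** Property (A5) also holds for every solver with cost $\mathcal O(N_j)$ per step and $\eta_k\lesssim q^k\eta_0$ for a fixed $q<1$. Under (A1) and (A2) such a solver always exists, even for nonsymmetric or singular $A$. For the system $LV=F$, the step

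$$V^+=V-C_L^{-2}L^T(LV-F)$$

multiplies the residual by $I-C_L^{-2}LL^T$, whose norm is at most $1-c_L^2/C_L^2$. The same applies with $L$ and $L^T$ interchanged.

We now turn to *nested iteration*. Level $j_0$ starts from a fixed arbitrary guess, on which the constants below may depend. Each further level starts from the last iterates of the preceding one. A level is left after $m$ outer steps. It may also be left earlier, after at least one step, if the target

$$\|u^{(i)}-u_j\|\le\tfrac12\tau_j \tag{4.7}$$

is already known to hold. We assume (A1) and (A3), together with (4.1).

**Step 1: A fixed number of outer steps suffices.** Let $h_0$ be the larger of $3/\delta$ and the value of $\|v_0\|$ on level $j_0$. By (4.3), there is $m_0\ge1$ with $h_i\le\frac12$ for all $i\ge m_0$. Fix $m\ge m_0$.

A level that starts with $\|v_0\|\le h_0$ ends with (4.7). By (A3), the next level then starts with

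$$\|v_0\|\le\frac{\frac12\tau_j+\|u_j-u_\infty\|+\|u_\infty-u_{j+1}\|}{\tau_{j+1}}\le\frac3\delta\le h_0 .$$

By induction, every level ends with (4.7), and $\|v_i\|\le h_i\lesssim1$ throughout.

**Step 2: All rescaled iterates are bounded.** The second estimate in (4.2) now gives $\|w_i\|+\|x_i\|\lesssim1$ for $i\ge1$ on every level. In particular, the starting value on level $j+1$ lies within $\mathcal O(\tau_j)$ of $(W_j,X_j)$. If (A4) holds, it therefore lies within $\mathcal O(\tau_j)=\mathcal O(\tau_{j+1})$ of $(W_{j+1},X_{j+1})$. So the bound holds for $i=0$ as well.

**Step 3: Each inner solve has to gain only a bounded factor.** Divided by $\tau_j$, the initial residuals of the two inner solves in outer step $i$ are

$$Lw_i-Rv_i\qquad\text{and}\qquad L^Tx_i+\omega S^TSw_{i+1}.$$

By Steps 1 and 2, their norms are $\lesssim1$. Divided by $\tau_j$, their tolerances are $\gtrsim\min_{i<m}a_i>0$. Thus one value of $t$ in (A5) serves for all inner solves on all levels.

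Each level has at most $2m$ inner solves, so under (A2) and (A5) it costs $\mathcal O(N_j)$ operations. Finally,

$$\sum_{j=j_0}^JN_j\le\frac{\lambda}{\lambda-1}\,N_J .$$

These three steps prove the main result.

**Theorem 4.5** *Assume (A1) and (A3), and let the step sizes and tolerances satisfy (4.1), as those of [K] do. There is $m_0$, independent of $J$, such that for each fixed $m\ge m_0$ the nested Algorithm OutIt ends level $J$ with iterates $(\widehat W,\widehat X,\widehat u)$ satisfying*

$$\|\widehat u-u_J\|\le\tfrac12\tau_J,\qquad \|\widehat u-u_\infty\|\le\tfrac32\tau_J .$$

*If (A2), (A4) and (A5) hold as well, then*

$$\|\widehat W-W_\infty\|+\|\widehat X-X_\infty\|\lesssim\tau_J ,$$

*and the whole computation takes $\mathcal O(N_J)$ operations. Assumption (A5) is met by the incomplete Uzawa method under the conditions of Lemma 4.3, and by the solvers of Remark 4.4.*

### 4.3 An Example

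The following $\ell_2$ example, which is not part of the proof, shows that (A4) cannot be dropped from the operation count.

Let $y=(y^1,y^2)$, where each component has $2^j$ new coefficients on level $j$. Take

$$A=I,\qquad By=y^1,\qquad T=I,\qquad \omega=1,\qquad f=(0,\varphi),\qquad y_\square=(\psi,0).$$

Let the blocks of $\varphi$ and $\psi$ on level $j$ have norms $2^{-j/4}$ and $2^{-j/3}$, respectively, and obtain the finite systems by truncation. Then (3.2) gives $u=\psi/2$ and $y^2=\varphi$. Assumptions (A1)–(A3) hold with

$$\tau_j=\|u_j-u_\infty\|\sim2^{-j/3},$$

whereas (A4) fails.

Use (4.4) with $A_0=2I$ and $H=I$, so that Lemma 4.3 applies. On level $j$ the new block of $y^2$ starts from zero, and each Uzawa step halves its residual. After $k$ steps the residual norm is therefore at least $2^{-k-j/4}$, while the tolerance is $\lesssim2^{-j/3}$. The first inner solve needs at least $j/12-\mathcal O(1)$ steps, and the total work is $\gtrsim JN_J$ for large $J$.
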